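# A short competitive analysis of bidding with a capacity-constrained inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Zhou, Yang, Hajiesmaili and Sitaraman introduced the strategies DEMBID and SUPBID for a buyer and a seller who own a storage and place at most $m\ge2$ bids before each price is revealed. Their competitive analysis is a reduction to earlier theorems about known prices. This paper proves the same two ratios directly, in the same model: bounded prices, a capacity limit, no rate limits, and an additive constant in the guarantee. The proof packs the trades of the offline optimum into the online strategy's own virtual storages, after which one inequality per storage suffices. The published pseudocode needs corrections for the guarantees to hold. We state these corrections and prove the theorems for the corrected strategies.

**Keywords:** competitive analysis, online bidding, inventory management, virtual storage

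## 1. Introduction

This paper concerns two online problems with a storage of capacity $B$. In CostMin, a buyer covers a stream of demands from the market or from stock. In ProfitMax, a seller either sells or stores a stream of outputs. Both bid before the price of the current slot is known.

Let $\theta$ be the ratio of the largest to the smallest possible price, and let $m\ge 2$ be the number of bids allowed per slot. For storage without rate limits, Lee et al. [1] give strategies with competitive ratios

$$\alpha\,(\theta/\alpha)^{1/(m-1)}\qquad\text{and}\qquad(1+\ln\theta)\,\theta^{1/(m-1)},$$

where $\alpha$ is the optimal ratio for CostMin with a known current price.

The proof in [1] replaces each price by the last accepted bidding price and compares the offline optima of the two instances. It then invokes the known-price theorems of Yang et al. [2,3], which contain most of the work. For CostMin, the analysis in [2, §3.2 and Appendix B] separates reservation periods from idle periods. It bounds the optimum through an auxiliary minimum-cost function for each reservation period, controls the increments of these functions, and finishes by contradiction.

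The known-price problem has a longer history. Its threshold functions come from one-way trading [4] and $k$-search [5]. Englert et al. [6] obtained the optimal ratio $\alpha$ under the name *economical caching*. Chau et al. [7] analyzed a fixed threshold by cutting the demand into one-shot pieces. Multiple bids were used for the seller in [8]. Decompositions into virtual subproblems have since been extended to predictions [9] and smoothing costs [10].

### 1.1. Our contributions

**Competitive analysis.** We prove both ratios, for $m\ge2$, without rate limits and up to explicit additive constants, using no earlier competitive bound. The key observation is that the trades of *any* feasible schedule fit greedily into the virtual storages that the online strategy has open when those trades occur (Lemma 1). This replaces the structural analysis of the optimum in [2] and the second instance in [1]. The same lemma serves the buyer and the seller.

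The strategies and the rounding of prices to bids are due to [1], and the virtual storages come from [2]. The estimates for a single storage (Lemmas 2 and 3) are the classical calculation of [4,5]; compare [2, Lemma 3.4]. Our contribution is the packing step and the resulting direct comparison with the optimum.

**Specification of the strategies.** The analysis in [1, Lemma 1] treats DEMBID as the algorithm of [2] run on the last accepted bidding prices. That is the strategy analyzed here. The printed pseudocode departs from it in three places, and read literally it does not have the claimed ratio. The Appendix gives counterexamples. We correct SUPBID in the same way.

## 2. Problem formulation

### 2.1. System model

The slots are $t=1,\dots,T$. The clearing price $p(t)$ lies in a known interval $[L,U]$ with $L>0$, and $\theta=U/L$. We assume $\theta>1$, since at a constant price every feasible schedule is within $UB$ of optimal.

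The storage level after slot $t$ is $b(t)$. The online strategy and the offline optimum OPT start from the same level $b(0)\in[0,B]$. As in [1, §3], the capacity is the only limit on the storage. We write $[z]^+=\max\{z,0\}$.

### 2.2. Cost minimization problem

Given demands $d(t)\ge0$, CostMin minimizes $\sum_t p(t)x(t)$ subject to

$$x(t)\ge0,\qquad b(t)=b(t-1)+x(t)-d(t)\in[0,B].\tag{1}$$

### 2.3. Profit maximization problem

Given outputs $u(t)\ge0$, ProfitMax maximizes $\sum_t p(t)y(t)$ subject to

$$y(t)\ge0,\qquad b(t)=b(t-1)-y(t)+u(t)\in[0,B].$$

These are the constraints (1) with $(y,u,B-b)$ in place of $(x,d,b)$.

### 2.4. The online problems

In slot $t$ the participant learns $d(t)$ or $u(t)$ and submits at most $m$ bids of the form $\langle\text{price},\text{quantity}\rangle$. Then $p(t)$ is revealed. A buying bid is accepted if its price is at least $p(t)$, and a selling bid if its price is at most $p(t)$. All accepted quantities trade at $p(t)$. As in [1,2], a competitive guarantee may include an additive constant independent of the input sequence.

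## 3. Online bidding strategies

### 3.1. The bidding strategy for the buyer

Let $W$ be the principal branch of the Lambert function, and put

$$\alpha=\Big(1+W\big(-\tfrac{\theta-1}{e\theta}\big)\Big)^{-1}.$$

Equivalently, $\alpha>1$ and $(1-1/\alpha)e^{1/\alpha}=1-1/\theta$. In particular, $\alpha<\theta$. Set $p_0=U/\alpha$ and

$$g(p)=\alpha\ln\frac{1-p/U}{1-1/\alpha}=\int_p^{p_0}\frac{\alpha\,dz}{U-z},\qquad L\le p\le p_0.$$

The function $g$ decreases from $g(L)=1$ to $g(p_0)=0$.

A *virtual storage* $j$ is a bookkeeping device with a capacity $B_j$ and a reservation price $\xi_j$. The reservation function of [1] is $G_{B_j}=B_jg$. Every virtual storage opened during the run receives a new index.

**Algorithm 1 (DEMBID, slot $t$).**

1. If $t=1$ or $b(t-1)=0$, *renew*: close all virtual storages and open one of capacity $B-b(t-1)$. Whether or not a renewal occurred, also open one of capacity $d(t)$. Each new storage starts with $\xi_j=p_0$.
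2. Put $x_{\min}(t)=[d(t)-b(t-1)]^+$ and
$$Q(p)=\max\Big\{x_{\min}(t),\ \sum_{j\text{ open}}B_j\,[g(p)-g(\xi_j)]^+\Big\}.$$
3. If $Q(p_0)>0$, submit the deterministic bid $\langle U,Q(p_0)\rangle$ and set $m(t)=m-1$. Otherwise set $m(t)=m$.
4. For $i=1,\dots,m(t)$, submit $\langle p_i,\,Q(p_i)-Q(p_{i-1})\rangle$, where $p_i=p_0(\theta/\alpha)^{-i/m(t)}$.
5. If exactly $k\ge0$ of the bids in Step 4 are accepted, put $\tilde p(t)=p_k$. Set $\xi_j\leftarrow\min\{\xi_j,\tilde p(t)\}$ for every open $j$.

Note that $Q(p_0)=x_{\min}(t)$, and that the bid quantities are nonnegative because $Q$ is nonincreasing.

If slot $t$ changes $\xi_j$ from $\xi$ to $\xi'$, we say that storage $j$ buys $x_j(t)=B_j(g(\xi')-g(\xi))$. Otherwise $x_j(t)=0$. The accepted quantities telescope to $Q(\tilde p(t))$, so

$$x(t)=\max\Big\{x_{\min}(t),\ \sum_jx_j(t)\Big\}.\tag{2}$$

If $s\le t$ is the latest renewal slot, the storages open in slot $t$ have total capacity

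$$C(t)=B-b(s-1)+\sum_{\tau=s}^t d(\tau).\tag{3}$$

**Feasibility.** Since $x(t)\ge x_{\min}(t)$, we have $b(t)\ge0$. Suppose $b(t)>0$. Then none of the slots $s,\dots,t$ ends with an empty storage. By (2), a slot with $x(\tau)>\sum_jx_j(\tau)$ does end empty, so all purchases in these slots are made by the open virtual storages. Storage $j$ buys at most $B_jg(L)=B_j$ in total. Hence $\sum_{\tau=s}^tx(\tau)\le C(t)$, which is the inequality $b(t)\le B$.

### 3.2. Competitive analysis of DEMBID

**Theorem 1.** *Let $m\ge2$ and $r=(\theta/\alpha)^{1/(m-1)}$. On every instance of CostMin without rate limits, Algorithm 1 satisfies*

$$\mathrm{cost}(\mathrm{DEMBID})\le\alpha r\cdot\mathrm{cost}(\mathrm{OPT})+UB.$$

This is Theorem 1 of [1] with its additive constant made explicit. Some constant is necessary: at price $L$ and with no demand, the strategy fills an empty storage while OPT pays nothing.

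**Preliminary notation.** Let $\hat\xi_j$ be the final value of $\xi_j$. Then

$$\hat\xi_j\le\tilde p(t)\le r\,p(t)\qquad\text{whenever $j$ is open in slot $t$.}\tag{4}$$

The first inequality follows from Step 5. For the second, either $k=m(t)$ and $\tilde p(t)=L$, or bid $k+1$ was rejected and $p(t)>p_{k+1}\ge p_k/r$.

We first place the offline purchases in the virtual storages.

**Lemma 1 (packing).** *Every feasible schedule $x^*$ can be split as $x^*(t)=\sum_jx_j^*(t)$, where $x^*_j(t)\ge0$ vanishes unless $j$ is open in slot $t$, and $\sum_tx_j^*(t)\le B_j$ for every $j$.*

**Proof.** Let $b^*$ be the storage level under $x^*$, and let $s\le t$ be the latest renewal slot. Either $s=1$ or $b(s-1)=0$, so $b^*(s-1)\ge b(s-1)$. By (1) and (3),

$$\sum_{\tau=s}^tx^*(\tau)=b^*(t)-b^*(s-1)+\sum_{\tau=s}^td(\tau)\le C(t).$$

Go through the slots in order, assigning $x^*(t)$ to any capacity of the open storages that has not yet been assigned. When slot $t$ is reached, these storages have received exactly $\sum_{\tau=s}^{t-1}x^*(\tau)$, so enough capacity remains. □

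Next we bound how much one storage saves compared with paying $U$.

**Lemma 2.** *For every virtual storage $j$,*

$$\sum_t(U-p(t))\,x_j(t)\ \ge\ B_j\,(U-\alpha\hat\xi_j).$$

**Proof.** Suppose slot $t$ lowers $\xi_j$ from $\xi$ to $\xi'$. Then $\xi'=\tilde p(t)<p_0$ is the price of an accepted bid, so $p(t)\le\xi'$. Therefore

$$(U-p(t))\,x_j(t)=\alpha B_j\int_{\xi'}^{\xi}\frac{U-p(t)}{U-z}\,dz\ \ge\ \alpha B_j(\xi-\xi').$$

The decrements $\xi-\xi'$ add up to $U/\alpha-\hat\xi_j$. □

**Proof of Theorem 1.** Split an optimal schedule $x^*$ as in Lemma 1. Both $U-p(t)$ and $U-\alpha\hat\xi_j$ are nonnegative, so

$$\begin{aligned}
\sum_t(U-p(t))\,x(t)
&\ge\sum_jB_j\,(U-\alpha\hat\xi_j)&&\text{by (2) and Lemma 2}\\
&\ge\sum_{j,t}x_j^*(t)\,(U-\alpha\hat\xi_j)&&\text{by Lemma 1}\\
&\ge\sum_tx^*(t)\,(U-\alpha r\,p(t))&&\text{by (4).}
\end{aligned}$$

Rearranging gives

$$\mathrm{cost}(\mathrm{DEMBID})-\alpha r\cdot\mathrm{cost}(\mathrm{OPT})\le U\sum_t\big(x(t)-x^*(t)\big)=U\big(b(T)-b^*(T)\big)\le UB.\qquad\square$$

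### 3.3. The bidding strategy for the seller

Put $\beta=1+\ln\theta$ and $f(p)=(1+\ln(p/L))/\beta$. The threshold function of [1] is $F_{B_j}=B_jf$.

**Algorithm 2 (SUPBID).** Run Algorithm 1 with selling bids and with $(y,u,B-b,f)$ in place of $(x,d,b,g)$, making the following changes.

- Use $p_0=L$ and $p_i=L\theta^{i/m(t)}$.
- Price the deterministic bid at $L$.
- Update $\xi_j\leftarrow\max\{\xi_j,\tilde p(t)\}$.

After the first slot, renewal thus occurs when the physical storage is full. When $\xi_j$ rises from $\xi$ to $\xi'$, storage $j$ sells $y_j(t)=B_j(f(\xi')-f(\xi))$.

Because $f(L)=1/\beta$ is positive, there are two natural conventions. Algorithm 2 follows the pseudocode of [1], in which a storage sells only the increments of $F_{B_j}$. If $F_{B_j}$ is instead the total amount to be sold, each storage also sells $B_j/\beta$ in its opening slot. This amounts to reading $f(\xi_j)$ as $0$ in Step 2 for a newly opened storage. We call this version SUPBID⁺ and include the extra sale in $y_j(t)$.

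Under both conventions, (2) and (3) hold after the substitution, and storage $j$ sells at most $B_jf(U)=B_j$ in total. The feasibility argument and Lemma 1 therefore apply unchanged.

### 3.4. Competitive analysis of SUPBID

**Theorem 2.** *Let $m\ge2$ and $r=\theta^{1/(m-1)}$. On every instance of ProfitMax without rate limits, Algorithm 2 satisfies*

$$\mathrm{profit}(\mathrm{SUPBID})\ge\frac{\mathrm{profit}(\mathrm{OPT})}{(1+\ln\theta)\,r}-LB.$$

*For SUPBID⁺ the inequality holds without the term $LB$.*

Algorithm 2 needs an additive term, since with a full storage, no output and price $L$ it sells nothing.

In each slot, either $\tilde p(t)=U$, or bid $k+1$ was rejected and $p(t)<p_{k+1}\le rp_k$. Hence the final reservation prices satisfy

$$\hat\xi_j\ge\tilde p(t)\ge p(t)/r\qquad\text{whenever $j$ is open in slot $t$.}\tag{5}$$

**Lemma 3.** *In Algorithm 2, every virtual storage $j$ satisfies*

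$$\sum_tp(t)\,y_j(t)\ge\frac{B_j(\hat\xi_j-L)}{\beta}\qquad\text{and}\qquad\sum_t(p(t)-L)\,y_j(t)\ge B_j\Big[\frac{\hat\xi_j}{\beta}-L\Big]^+.$$

**Proof.** If slot $t$ raises $\xi_j$ from $\xi$ to $\xi'$, then $\xi'$ is the price of an accepted bid. Thus $p(t)\ge\xi'$, and

$$p(t)\,y_j(t)=\frac{B_j}{\beta}\int_\xi^{\xi'}\frac{p(t)}{z}\,dz\ge\frac{B_j}{\beta}(\xi'-\xi).$$

Summing gives the first inequality. Moreover, $\sum_ty_j(t)\le B_j(f(U)-f(L))=B_j(1-1/\beta)$. Subtracting $L$ times this bound gives

$$\sum_t(p(t)-L)\,y_j(t)\ge B_j(\hat\xi_j/\beta-L).$$

The left side is also nonnegative, which proves the second inequality. □

**Proof of Theorem 2.** Split an optimal schedule $y^*$ as in Lemma 1. Using $y(t)\ge\sum_jy_j(t)$ with Lemma 3, then Lemma 1, and then (5), we obtain

$$\sum_t(p(t)-L)\,y(t)\ge\sum_jB_j\Big[\frac{\hat\xi_j}{\beta}-L\Big]^+\ge\sum_{j,t}y_j^*(t)\Big(\frac{\hat\xi_j}{\beta}-L\Big)\ge\sum_ty^*(t)\Big(\frac{p(t)}{\beta r}-L\Big).$$

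The first claim follows because $\sum_t(y^*(t)-y(t))=b(T)-b^*(T)\le B$.

In SUPBID⁺, the opening sale of storage $j$ earns at least $B_jL/\beta$. Its other sales earn at least $B_j(\hat\xi_j-L)/\beta$, by the calculation in Lemma 3. By Lemma 1 and (5), the total profit is at least

$$\sum_j\frac{B_j\hat\xi_j}{\beta}\ge\sum_{j,t}\frac{y^*_j(t)\,\hat\xi_j}{\beta}\ge\frac{\mathrm{profit}(\mathrm{OPT})}{\beta r}.\qquad\square$$

## 4. Concluding remarks

Both ratios follow from one packing lemma and a telescoping sum for each virtual storage. The only property of the optimum that we used is feasibility.

The argument also recovers the known-price bound on which [1] relies. Taking $\tilde p(t)=\min\{p(t),p_0\}$ and buying $Q(\tilde p(t))$ gives the algorithm of [2] without rate limits. The proof of Theorem 1 then applies with $r=1$.

The extension to charge and discharge limits, which [1] mentions without proof, is not addressed here.

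## Appendix. The printed pseudocode

Apart from misprinted indices, Algorithm 1 of [1] differs in three places from the strategy analyzed in [1, Lemma 1] and in Section 3.1. Each difference, introduced alone, breaks the guarantee or feasibility. The first two examples also apply to the pseudocode as a whole.

Write a slot as $\langle p(t),d(t)\rangle$. Take $b(0)=0$ and $\theta=m=10$, for which the claimed ratio is below $3$. The first two examples end with an empty storage, so they can be repeated to defeat any additive constant.

**The reservation update.** Line 26 updates $\xi_j$ with $p(t)$ instead of $\tilde p(t)$. Present the prices $p_1+\varepsilon,\dots,p_m+\varepsilon$ with zero demand, followed by $\langle U,B\rangle$. The first $m$ slots buy only $O(\varepsilon)$, so the strategy pays $UB-O(\varepsilon)$. An offline schedule pays $(L+\varepsilon)B$. The ratio tends to $10$ as $\varepsilon\to0$.

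**The opening time.** Lines 31–35 open the storage for $d(t)$ after the trade, whereas [2] opens it before. On the input $\langle L,0\rangle,\langle L,B\rangle,\langle U,B\rangle$, the strategy then buys $B,0,B$ and pays $(L+U)B$. An offline schedule pays $2LB$. The ratio is $5.5$.

**The deterministic bid.** The pseudocode bids $x_{\min}(t)$ in addition to the reservation quantities, whereas [1, Eq. (14) and Lemma 1] take the maximum of the two. With the opening time corrected, adding them buys $B+2d$ on a first slot $\langle L,d\rangle$ with $d>0$. This overflows the storage.

Algorithm 2 of [1] shares these three features, and Section 3.3 treats them in the same way. We also read its Line 18 as the mirror image of the buyer's rule, with a positive part and with a maximum in place of the minimum.

Finally, both listings give the first virtual storage capacity $B$. This corresponds to a buyer who starts empty and a seller who starts full. Step 1 agrees with them in those cases and also covers every other initial level.
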